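\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{A Direct Convergence Proof for\\
Adiabatic Persistent Contrastive Divergence Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adiabatic Persistent Contrastive Divergence (APCD) fits a graphical model
with latent variables by advancing Markov chains a few transitions at a
time, in both the expectation and the maximization step. Jang, Choi, Yi
and Shin proved that its bounded trajectories approach the stationary
points of the log-likelihood, whichever step runs faster. Their argument
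rests on the theory of two-time-scale stochastic approximation with
controlled Markov noise. We give a short proof that uses none of this
theory and never leaves discrete time. After a correction that tends to
zero, APCD is a perturbed gradient ascent on the log-likelihood, and one
level-crossing argument shows that the likelihood converges and its
gradient vanishes. The transition matrices need only be continuous in the
parameter, and the step-sizes need not be monotone. A separate example
shows that the same hypotheses do not force convergence to a single
parameter value.
\end{abstract}

\section{Introduction}

Graphical models with latent variables are commonly trained by maximum
likelihood. The gradient of the log-likelihood is a difference of two
expectations, one conditioned on the data and one not. They belong to the
expectation (E) and maximization (M) steps of the EM algorithm, and in a
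large model neither can be computed exactly.

For this setting, Jang et al.\ \cite{jang} introduced {\em Adiabatic
Persistent Contrastive Divergence} (APCD), which estimates both
expectations from persistent Markov chains (MCs). Their main theorem says
that the method converges when the two steps run on different time-scales.
Its proof interpolates the iterates in continuous time and compares them
with four ordinary differential equations (ODEs), using a different
Lyapunov function for each ordering of the time-scales. It also quotes
four results. Three come from \cite{borkar}: ODE tracking under controlled
Markov noise, a two-time-scale lemma, and a description of chain
transitive limit sets. The fourth is the Lyapunov lemma for stochastic EM
of Delyon et al.\ \cite{delyon}.

In this paper, we prove the theorem without these results or any
substitute from stochastic approximation theory. The proof has three short
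lemmas. The first is a scalar contraction estimate, which serves both for
the noise and for the faster step. The second is a law of large numbers
for one MC, and is the only place where probability enters. The third
treats perturbed gradient ascent on the log-likelihood $l$, and covers
both orderings. Its point is that the argument showing that $l$ converges
along the iterates applies equally to $l+\eta\|\nabla l\|^2$ for small
$\eta$, so that $\|\nabla l\|^2$ converges by subtraction. Beyond calculus
and the convergence of finite ergodic chains, we use only the martingale
convergence theorem and the theorems of Dini and Sard.

Several general theories of two-time-scale algorithms are available.
Karmakar and Bhatnagar \cite{karmakar} treat controlled Markov noise
through occupation measures and differential inclusions. They arrive at a
chain transitive set, which then remains to be identified. Mahadevan et
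al.\ \cite{mahadevan} also obtain boundedness, by the ODE method, and
Vidyasagar \cite{vidyasagar} replaces that method by a supermartingale
argument. These last two works assume a globally stable equilibrium, which
a latent-variable likelihood generally lacks. We know of no earlier proof
of the APCD theorem that avoids the ODE method.

Most of our individual devices have precedents. Measuring noise by its
recursive average, and using Sard's theorem in stochastic approximation,
go back at least to Ljung \cite{ljung}; see also \cite{tsitsiklis} for
subtracting such an average from the iterates, and \cite{benaim} for the
role of critical values. Freezing a slowly varying kernel over a fixed
window is standard for adaptive MCs \cite{roberts}. That stochastic EM
with an exact M step is a preconditioned gradient method is
\cite[Proposition 6]{cappe}, and the same computation underlies
\cite[Lemma 2]{delyon}. The subtraction described above takes the place of
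the usual analysis of excursions of the gradient norm, as found in
\cite{bertsekas}.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphical model}

\noindent{\bf Exponential family.} A configuration $x=(v,h)$ has a visible
and a hidden part, and ranges over a finite set
$\mathcal X=\mathcal X^v\times\mathcal X^h$. Given sufficient statistics
$\phi:\mathcal X\to\R^d$ and a parameter $\theta\in\R^d$, let
\[
p_\theta(x)=e^{\langle\theta,\phi(x)\rangle-A(\theta)},\qquad
A(\theta)=\log\sum_{x}e^{\langle\theta,\phi(x)\rangle}.
\]
As in \cite{jang}, the family is minimal: $\langle u,\phi(\cdot)\rangle$
is constant only for $u=0$. Remark 2 in the appendix removes this
assumption.

\smallskip
\noindent{\bf Mean parameter.} The mean and covariance of $\phi$ under
$p_\theta$ are $\nabla A(\theta)$ and $\nabla^2A(\theta)$. By minimality
the latter is positive definite. Hence $\nabla A$ is injective and, by the
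inverse function theorem, a smooth diffeomorphism onto an open set
$\mathcal M^\circ$. Its inverse $\theta^*$ has Jacobian
$\nabla^2A(\theta^*(\mu))^{-1}$ at $\mu$.

\subsection{Marginal likelihood}

For visible data $v^1,\dots,v^N$, the marginal log-likelihood is
\[
l(\theta)=B(\theta)-A(\theta),\qquad\text{where}\quad
B(\theta)=\frac1N\sum_{n=1}^N\log\sum_h e^{\langle\theta,\phi(v^n,h)\rangle}.
\]
Thus $\nabla B(\theta)=\frac1N\sum_n\sum_h\phi(v^n,h)\,p_\theta(h|v^n)$.
Let $\mathcal S=\{\theta:\nabla l(\theta)=0\}$ be the set of stationary
points. Since $l$ is $C^\infty$, Sard's theorem \cite{sard} says that
$l(\mathcal S)$ has Lebesgue measure zero.

\section{Adiabatic persistent contrastive divergence}

We recall the algorithm of \cite{jang}, and then state the theorem and
outline its proof.

\subsection{Algorithm description}

Fix integers $M,\ell\ge1$, deterministic step-sizes $a_t,b_t>0$, and an
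arbitrary initial state. Iteration $t=0,1,\dots$ has two steps.

\smallskip
\noindent{\bf E step.} For each $n$, there are $M$ chains $h^{n,m}_t$.
Each makes $\ell$ transitions of a matrix $K^E_{\theta_t,v^n}$ that leaves
$p_{\theta_t}(\cdot|v^n)$ invariant. The empirical mean parameter becomes
\begin{equation}\label{eq:E}
\mu_{t+1}=\mu_t+a_t(H_{t+1}-\mu_t),\qquad
H_{t+1}=\frac1{NM}\sum_{n,m}\phi(v^n,h^{n,m}_{t+1}).
\end{equation}
This is the average over $n$ of the per-data updates in \cite{jang}.

\smallskip
\noindent{\bf M step.} There are $M$ further chains $x^m_t$. Each makes
$\ell$ transitions of a matrix $K^M_{\theta_t}$ that leaves $p_{\theta_t}$
invariant. The parameter becomes
\begin{equation}\label{eq:M}
\theta_{t+1}=\theta_t+b_t(\mu_{t+1}-X_{t+1}),\qquad
X_{t+1}=\frac1M\sum_m\phi(x^m_{t+1}).
\end{equation}

As in \cite[Appendix A]{jang}, the matrices $K^E_{\theta,v^n}$ and
$K^M_\theta$ are continuous in $\theta$, and ergodic (irreducible and
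aperiodic) for each $\theta$. We do not need them to be reversible.

\subsection{Convergence analysis}

\begin{theorem}[Jang et al.\ \cite{jang}]\label{thm:main}
Suppose that
\begin{equation}\label{eq:steps}
\sum_ta_t=\sum_tb_t=\infty,\qquad \sum_t(a_t^2+b_t^2)<\infty,\qquad
\frac{a_t}{b_t}\to0\ \text{ or }\ \frac{a_t}{b_t}\to\infty.
\end{equation}
Then, almost surely on the event that $\{\theta_t\}$ is bounded,
$l(\theta_t)$ converges, $\nabla l(\theta_t)\to0$, and
$\dist(\theta_t,\mathcal S)\to0$.
\end{theorem}

This contains Theorem 1 of \cite{jang}, where $\{\theta_t\}$ and
$\{\mu_t\}$ are assumed almost surely bounded.\footnote{The second
condition in \eqref{eq:steps} is printed there with ``$\le\infty$''.
Condition (C4) of that paper shows that ``$<\infty$'' is intended.} The
conclusion there is worded as convergence to a stationary point, and is
spelled out at the end of its proof as $\theta_t\to\mathcal S$, which is
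the statement above. Since $\theta_{t+1}-\theta_t\to0$, the cluster points
form a connected set, so the limit is a single point when the stationary
points are isolated. In general, convergence to a set is all that is true.

\begin{proposition}\label{prop:example}
There is an instance of APCD satisfying all the assumptions above, with
reversible matrices and decreasing step-sizes, in which $\{\theta_t\}$ is
almost surely bounded and almost surely not convergent.
\end{proposition}

Theorem~\ref{thm:main} is proved in Appendices~\ref{sec:lemmas} and
\ref{sec:proof}. Proposition~\ref{prop:example} plays no part in that
proof, and is established in Appendix~\ref{sec:example}.

\smallskip
\noindent{\bf Proof sketch.} The moving average of each sampling error,
weighted by the corresponding step-size, tends to zero. Subtracting these
averages from $\mu_t$ and $\theta_t$ leaves the noise-free recursions with
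$o(1)$ errors. The residual of the faster recursion then contracts to
zero. What remains is
\[
y_{t+1}=y_t+c_t\big(P_t\nabla l(y_t)+o(1)\big),\qquad y_t-\theta_t\to0,
\]
where $c_t$ is the smaller step-size. Here $P_t=\nabla^2A(y_t)^{-1}$ if
the M step is faster, and $P_t=I$ if the E step is faster. Along such a
sequence, $l$ and $l+\eta\|\nabla l\|^2$ can cross a level downwards
infinitely often only if that level lies in $l(\mathcal S)$. So both
converge. Hence $\|\nabla l(y_t)\|$ converges, and its limit can only be
zero.

\section{Conclusion}

The convergence of APCD follows from a law of large numbers for each chain
and two elementary facts about sequences. In this proof, the separation of
time-scales has one use, which is to make the residual of the faster step
vanish. The choice of the faster step then decides only which
preconditioner multiplies the gradient of the log-likelihood.

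\appendix
\section*{Appendix: Proofs}

Section~\ref{sec:lemmas} proves the three lemmas, and
Section~\ref{sec:proof} derives the theorem from them.

\section{Preliminary: contraction, averaging and ascent}\label{sec:lemmas}

Throughout, $\{c_t\}$ is either $\{a_t\}$ or $\{b_t\}$. Once $a_t\le1$,
$\mu_{t+1}$ is a convex combination of $\mu_t$ and values of $\phi$. So
there is a non-random $C$ such that
\begin{equation}\label{eq:slow}
\|\mu_t\|\le C\quad\text{and}\quad\|\theta_{t+1}-\theta_t\|\le Cb_t
\qquad\text{for all }t.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contract}
Let $\kappa>0$ and $r_t,e_t\ge0$. If
$r_{t+1}\le(1-\kappa c_t)r_t+c_te_t$ for all large $t$, then
$\limsup r_t\le\kappa^{-1}\limsup e_t$.
\end{lemma}

\begin{proof}
For any $\gamma>\kappa^{-1}\limsup e_t$, we eventually have
$(r_{t+1}-\gamma)^+\le e^{-\kappa c_t}(r_t-\gamma)^+$. Since
$\sum c_t=\infty$, this gives $(r_t-\gamma)^+\to0$.
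\end{proof}

Let $\F_t$ be generated by all samples up to time $t$, and let $Z_t$ be
any one of the chains $h_t^{n,m}$, $x_t^m$. Then
$\Pr[Z_{t+1}=z\mid\F_t]=Q_{\theta_t}(Z_t,z)$, where $Q_\theta$ is the
$\ell$-th power of the corresponding matrix. It is continuous in $\theta$
and ergodic. Write $\nu_\theta f$ for the mean of a real function $f$
under its invariant distribution.

\begin{lemma}[Averaging]\label{lem:average}
Let $z_0=0$ and
$z_{t+1}=(1-c_t)z_t+c_t\big(f(Z_{t+1})-\nu_{\theta_t}f\big)$. Then
$z_t\to0$ almost surely on the event that $\{\theta_t\}$ is bounded.
\end{lemma}

\begin{proof}
We may assume $|f|\le1$. Fix $k\ge1$. For $t\ge k$, write $s=t+1-k$ and
\[
D_t=f(Z_{t+1})-\E[f(Z_{t+1})\mid\F_s],\qquad
e_t=\E[f(Z_{t+1})\mid\F_s]-\nu_{\theta_t}f .
\]
Along each residue class of $t$ modulo $k$, the $D_t$ are bounded
martingale differences. As $\sum c_t^2<\infty$, the series $\sum c_tD_t$
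is a sum of $k$ martingales bounded in $L^2$, and so converges almost
surely. Its tails $T_t=\sum_{j\ge t}c_jD_j$ tend to zero and satisfy
\[
z_{t+1}+T_{t+1}=(1-c_t)(z_t+T_t)+c_t(T_t+e_t).
\]
By Lemma~\ref{lem:contract}, $\limsup|z_t|\le\limsup|e_t|$.

To bound $e_t$, use the maximal absolute row sum as the matrix norm, and
let
\[
\delta_t=\max\big\{\|Q_\theta-Q_{\theta_s}\|:
\|\theta-\theta_s\|\le C(b_s+\dots+b_t)\big\}.
\]
This quantity is $\F_s$-measurable, and by \eqref{eq:slow} each of
$Q_{\theta_s},\dots,Q_{\theta_t}$ is within $\delta_t$ of $Q_{\theta_s}$.
Condition successively on $\F_t,\dots,\F_s$, each time replacing the
current matrix by $Q_{\theta_s}$ at a cost of at most $\delta_t$. This
puts $\E[f(Z_{t+1})\mid\F_s]$ within $k\delta_t$ of
$(Q_{\theta_s}^kf)(Z_s)$, and hence within $2k\delta_t$ of
$(Q_{\theta_t}^kf)(Z_s)$. By invariance, $\nu_\theta f$ is an average of
the values of $Q_\theta^kf$. With $\osc g=\max g-\min g$, we obtain
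\begin{equation}\label{eq:bias}
|e_t|\le2k\delta_t+\osc(Q_{\theta_t}^kf).
\end{equation}
On the event $\{\sup_t\|\theta_t\|\le R\}$, uniform continuity of $Q$ on
compact sets gives $\delta_t\to0$. So almost surely on this event, for
every $k$,
\[
\limsup_t|z_t|\le\max_{\|\theta\|\le R}\osc(Q_\theta^kf).
\]
The functions $\theta\mapsto\osc(Q_\theta^kf)$ are continuous and
non-increasing in $k$, and tend to zero pointwise by ergodicity. By Dini's
theorem they do so uniformly on the ball. Let $k\to\infty$, and take the
union over $R\in\mathbb N$.
\end{proof}

\begin{lemma}[Ascent]\label{lem:ascent}
Let $\{y_t\}$ be a bounded sequence with
\[
y_{t+1}=y_t+c_t\big(P_t\nabla l(y_t)+o(1)\big),
\]
where the $P_t$ are symmetric matrices with eigenvalues in a fixed compact
subset of $(0,\infty)$. Then $l(y_t)$ converges and $\nabla l(y_t)\to0$.
\end{lemma}

\begin{proof}
Let $V_\eta=l+\eta\|\nabla l\|^2$, so that
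$\nabla V_\eta=(I+2\eta\nabla^2l)\nabla l$. Since $\nabla^2l(y_t)$ is
bounded, Taylor's formula gives a $\kappa>0$ such that, for each
sufficiently small $\eta\ge0$,
\begin{equation}\label{eq:ascent}
V_\eta(y_{t+1})-V_\eta(y_t)\ge c_t\big(\kappa\|\nabla l(y_t)\|^2-o(1)\big).
\end{equation}
Suppose that $\liminf V_\eta(y_t)<\gamma<\limsup V_\eta(y_t)$. Then
$V_\eta(y_t)\ge\gamma>V_\eta(y_{t+1})$ for infinitely many $t$. Along
these $t$, we have $\nabla l(y_t)\to0$ by \eqref{eq:ascent}, and
$V_\eta(y_t)\to\gamma$ because $y_{t+1}-y_t\to0$. A cluster point $y$ of
this subsequence therefore has $\nabla l(y)=0$ and
$l(y)=V_\eta(y)=\gamma$. Thus every such $\gamma$ lies in $l(\mathcal S)$.
By Sard's theorem this set contains no interval, so the bounded sequence
$V_\eta(y_t)$ converges.

Apply this with $\eta=0$ and with one $\eta>0$, and subtract. We find that
both $l(y_t)$ and $\|\nabla l(y_t)\|^2$ converge. If the second limit were
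positive, summing \eqref{eq:ascent} with $\eta=0$ would give
$l(y_t)\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Starting from zero, form the moving averages of the two sampling errors:
\begin{align*}
z^E_{t+1}&=(1-a_t)z^E_t+a_t\big(H_{t+1}-\nabla B(\theta_t)\big),\\
z^M_{t+1}&=(1-b_t)z^M_t+b_t\big(\nabla A(\theta_t)-X_{t+1}\big).
\end{align*}
Each of their coordinates is a finite average of sequences of the kind in
Lemma~\ref{lem:average}. So it suffices to fix a sample path on which
$\{\theta_t\}$ is bounded and $z^E_t,z^M_t\to0$. The rest of the proof is
deterministic.

Put $\bar\mu_t=\mu_t-z_t^E$ and $\bar\theta_t=\theta_t-z_t^M$, and
subtract the recursions above from \eqref{eq:E} and \eqref{eq:M}. The
samples $H_{t+1}$ and $X_{t+1}$ cancel. Since $\mu_{t+1}-\bar\mu_t\to0$
and $\theta_t-\bar\theta_t\to0$, we are left with
\begin{align}
\bar\mu_{t+1}&=\bar\mu_t+a_t\big(\nabla B(\bar\theta_t)-\bar\mu_t+o(1)\big),
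\label{eq:Ebar}\\
\bar\theta_{t+1}&=\bar\theta_t+b_t\big(\bar\mu_t-\nabla A(\bar\theta_t)+o(1)\big).
\label{eq:Mbar}
\end{align}
In each case we now find a sequence $y_t=\bar\theta_t+o(1)$ to which
Lemma~\ref{lem:ascent} applies.

\subsection{Case 1: $a_t/b_t\to0$}

{\bf\em Step 1.} Let $r_t=\bar\mu_t-\nabla A(\bar\theta_t)$. The increment
of $\bar\mu_t$ is $O(a_t)=o(b_t)$, so \eqref{eq:Mbar} and Taylor's formula
give
\[
r_{t+1}=\big(I-b_t\nabla^2A(\bar\theta_t)\big)r_t+o(b_t).
\]
The eigenvalues of $\nabla^2A(\bar\theta_t)$ are bounded, and are at least
some $\kappa>0$. Hence $\|r_{t+1}\|\le(1-\kappa b_t)\|r_t\|+o(b_t)$ for
large $t$, and $r_t\to0$ by Lemma~\ref{lem:contract}.

\smallskip
\noindent{\bf\em Step 2.} The points $\nabla A(\bar\theta_t)$ lie in a
compact subset of the open set $\mathcal M^\circ$. By Step 1, the segments
$[\bar\mu_t,\bar\mu_{t+1}]$ eventually lie in a slightly larger one. So
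$y_t=\theta^*(\bar\mu_t)$ is defined for large $t$, and
$y_t-\bar\theta_t\to0$. As $\bar\mu_t=\nabla A(y_t)$, the bracket in
\eqref{eq:Ebar} equals $\nabla l(y_t)+o(1)$. Taylor's formula for
$\theta^*$ now gives
\[
y_{t+1}=y_t+a_t\big(\nabla^2A(y_t)^{-1}\nabla l(y_t)+o(1)\big).
\]

\subsection{Case 2: $a_t/b_t\to\infty$}

{\bf\em Step 1.} Let $r_t=\bar\mu_t-\nabla B(\bar\theta_t)$. The increment
of $\nabla B(\bar\theta_t)$ is $O(b_t)=o(a_t)$, so \eqref{eq:Ebar} gives
$r_{t+1}=(1-a_t)r_t+o(a_t)$. By Lemma~\ref{lem:contract}, $r_t\to0$.

\smallskip
\noindent{\bf\em Step 2.} With $y_t=\bar\theta_t$, equation
\eqref{eq:Mbar} therefore reads
\[
y_{t+1}=y_t+b_t\big(\nabla l(y_t)+o(1)\big).
\]

In both cases, Lemma~\ref{lem:ascent} and $y_t-\theta_t\to0$ show that
$l(\theta_t)$ converges and $\nabla l(\theta_t)\to0$. Every cluster point
of the bounded sequence $\{\theta_t\}$ is then in $\mathcal S$, that is,
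$\dist(\theta_t,\mathcal S)\to0$. \qed

\paragraph{Remark 1.} Some authors allow an ergodic chain to be periodic.
The proof covers any irreducible $Q_\theta$ if the step-sizes decrease, as
(C4) of \cite{jang} requires. In Lemma~\ref{lem:average}, replace
$\E[f(Z_{t+1})\mid\F_s]$ by $\E[F_t\mid\F_s]$, where
$F_t=2^{-k}\sum_{j=0}^k\binom kj f(Z_{s+j})$. The series
$\sum c_t(f(Z_{t+1})-F_t)$ converges by summation by parts, so
$\sum c_tD_t$ still converges. The bound \eqref{eq:bias} then holds with
the aperiodic matrix $(I+Q_\theta)/2$ in place of $Q_\theta$.

\paragraph{Remark 2.} If the family is not minimal, let $\Pi$ be the
orthogonal projection onto the span of the differences $\phi(x)-\phi(x')$.
Then $l=l\circ\Pi$. Equations \eqref{eq:Ebar} and \eqref{eq:Mbar} were
derived without minimality, and applying $\Pi$ turns them into the same
equations for the minimal family $\Pi\phi$ on that span. So the theorem
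still holds.

\section{Proof of Proposition \ref{prop:example}}\label{sec:example}

Let $\mathcal X^v$ be a single point, $\mathcal X^h=\{0,1\}$, $\phi=h$ and
$N=M=\ell=1$. Then $l\equiv0$. Write $\sigma_t=A'(\theta_t)\in(0,1)$. The
E chain draws an exact sample at each step. The M chain draws an exact
sample with probability $\rho(\theta)$ and otherwise stays where it is.
Both matrices are reversible and ergodic for any $\rho:\R\to[\frac12,1]$.
Start from $\theta_0=X_0=0$ and $\mu_0=\frac12$, and take
\[
a_t=n_t^{-2/3},\qquad b_t=1/(n_t+\pi).
\]
We will choose a continuous $\rho$ and integers $2\le n_0<n_1<\cdots$.

The coefficients in $\theta_t=\sum_{j<t}b_j(\mu_{j+1}-X_{j+1})$ are
algebraic, and nonzero because $0<\mu_j<1$. The $b_j$ are linearly
independent over the algebraic numbers, since $\pi$ is transcendental.
Hence {\em the value of $\theta_t$ determines $t$ and $X_t$}, the latter
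through the sign of the last coefficient. This will let a function of
$\theta$ imitate a control that sees the state of the chain.

\smallskip
\noindent{\bf\em Step 1: Steering to a target.} Fix a Lipschitz
$\rho:\R\to[\frac12,1]$, a time $s$, the integers $n_t$ for $t<s$, a
target $\tau$, and $\varepsilon\in(0,1)$. For $t\ge s$, put $n_t=t+n$ with
$n$ large, and change the probability $\rho(\theta_t)$ to
$\rho(\theta_t)(1-\varepsilon J_t)$, where
\[
J_t=X_t\mathbf 1\{\theta_t>\tau\}+(1-X_t)\mathbf 1\{\theta_t<\tau\}.
\]
Then
$\E[X_{t+1}-X_t\mid\F_t]=\rho(\theta_t)(1-\varepsilon J_t)(\sigma_t-X_t)$.
Together with \eqref{eq:E} and \eqref{eq:M}, this gives
\begin{equation}\label{eq:steer}
\theta_{t+1}-\theta_t=\varepsilon b_tJ_t(\sigma_t-X_t)+w_t^E+w_t^M,
\end{equation}
where
\begin{align*}
w^E_t&=b_t(\mu_{t+1}-\sigma_t)
=b_t\Big(1-\frac1{a_t}\Big)(\mu_{t+1}-\mu_t)+b_t(H_{t+1}-\sigma_t),\\
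w^M_t&=b_t\Big(\frac1{\rho(\theta_t)}-1\Big)(X_{t+1}-X_t)
-\frac{b_t}{\rho(\theta_t)}\big(X_{t+1}-\E[X_{t+1}\mid\F_t]\big).
\end{align*}
The coefficients of $\mu_{t+1}-\mu_t$ and $X_{t+1}-X_t$ tend to zero. They
have total variation $O(n^{-1/3})$ on $t\ge s$, as $\rho$ is Lipschitz and
$|\theta_{t+1}-\theta_t|\le b_t$. The other two terms are martingale
differences of total variance $O(1/n)$. By summation by parts and
martingale convergence, $\sum w^E_t$ and $\sum w^M_t$ converge almost
surely. So
\[
W_u=\sup_{j\ge i\ge u}\Big|\sum_{t=i}^j(w_t^E+w_t^M)\Big|
\]
tends to zero almost surely as $u\to\infty$. The same bounds and Doob's
inequality show that $W_s\to0$ in probability as $n\to\infty$.

The first term on the right of \eqref{eq:steer} has size at most $b_t$,
and never points away from $\tau$. Summing from the last time in $[u,t]$
at which the process was not strictly on the same side of $\tau$ as
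$\theta_t$, or from $u$ if there is none, gives
\begin{equation}\label{eq:trap}
(\theta_t-\tau)^\pm\le(\theta_u-\tau)^\pm+b_u+W_u,\qquad t\ge u\ge s.
\end{equation}
Thus $\theta_t$ converges almost surely. Consequently
$\sum b_tJ_t(\sigma_t-X_t)$ converges, and so does
$\sum b_t(\sigma_t-X_{t+1})=\sum(\theta_{t+1}-\theta_t-w_t^E)$. If
$\lim\theta_t>\tau$, the first series gives $\sum b_tX_t<\infty$, and
hence $\sum b_tX_{t+1}<\infty$. The second then gives
$\sum b_t\sigma_t<\infty$, which is false. The case $\lim\theta_t<\tau$ is
symmetric. So $\theta_t\to\tau$ almost surely.

\smallskip
\noindent{\bf\em Step 2: Alternating the targets.} Put $\rho_0\equiv1$ and
$t_0=0$. At stage $k\ge1$, apply Step 1 with $\rho=\rho_{k-1}$,
$s=t_{k-1}$, $\tau=(-1)^k$ and $\varepsilon=2^{-k-1}$. By \eqref{eq:trap}
and $\theta_t\to\tau$, we can choose $n$, and then $t_k$, so large that
$\sum_{s\le t<t_k}b_t\ge1$ and, with probability at least $1-2^{-k}$,
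\begin{equation}\label{eq:stage}
|\theta_{t_k}-\tau|\le\tfrac12\qquad\text{and}\qquad
\max_{s\le t\le t_k}|\theta_t-\tau|\le|\theta_s-\tau|+1.
\end{equation}
Keep the $n_t$ with $t<t_k$. The possible values of $\theta_t$ with
$t<t_k$ are finite in number, and each determines $t$ and $X_t$. So there
is a Lipschitz $J:\R\to[0,1]$ with $J(\theta_t)=0$ for $t<s$ and
$J(\theta_t)=J_t$ for $s\le t<t_k$, on every path. Set
$\rho_k=\rho_{k-1}(1-2^{-k-1}J)$. This function is Lipschitz and at least
$\frac12$. Up to time $t_k$, APCD with $\rho_k$ has the law of the steered
process, and later stages do not alter that law.

The $\rho_k$ converge uniformly to a continuous $\rho:\R\to[\frac12,1]$.
The step-sizes decrease and satisfy \eqref{eq:steps}. For APCD with this
$\rho$, the Borel--Cantelli lemma shows that almost surely
\eqref{eq:stage} holds for all large $k$. Then $\{\theta_t\}$ is bounded,
and comes within $\frac12$ of each of $1$ and $-1$ infinitely often. \qed

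\end{document}
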